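# Calibrated random projections for preserving paths on a manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M\subset\mathbb R^D$ be a compact $n$-manifold without boundary, with second fundamental form bounded by $1/\tau$, that is covered by $G$ geodesic balls of radius $\tau$. Verma [2011] showed that a scaled random projection preserves the lengths of all paths on $M$ within a factor $1\pm\epsilon$. The best known target dimension, for failure probability $\delta$, is $O(\epsilon^{-2}(n+\ln G+\ln(1/\delta)))$. We keep the uniformly random projection, but replace its scalar normalization by a square matrix that is chosen afterwards and depends on $M$. The dimension then drops to
$$O\Big(\min\Big\{\epsilon^{-2}\big(n+\ln_+(\epsilon^2G)\big),\ (n/\epsilon^2)^{\frac n{n+2}}G^{\frac2{n+2}}\Big\}+\ln(2/\delta)\Big).$$
If projected paths may be measured in a general norm, also chosen afterwards, then $O(\epsilon^{-1}(\ln G+n\ln(2/\epsilon))+\ln(2/\delta))$ dimensions suffice. For $\delta=1/2$, small $\epsilon$ and $G\ge C^n$, no linear sketch drawn independently of $M$ improves on these bounds, capped at $D$, by more than an absolute constant factor. For the second bound this optimality requires $n\ge3$.

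## 1 Introduction

A random projection can be applied to data that nobody has examined yet. For data on a manifold $M\subset\mathbb R^D$, Baraniuk and Wakin [2009] and Clarkson [2008] bounded the number of random coordinates that preserve Euclidean distances. Verma [2011] treated path lengths directly. Suppose $M$ has dimension $n$ and second fundamental form bounded by $1/\tau$, and let $G(M,\alpha)$ be its geodesic covering number at scale $\alpha$. Verma proved that a random orthoprojector $\phi$ of rank
$$d\ge\frac{64}{\epsilon^2}\Big(\ln\frac{4G(M,\tau\epsilon^2/2^{18})}{\delta}+n\ln\frac{117}{\epsilon}\Big),$$
scaled by $\sqrt{D/d}$, preserves all path lengths within $1\pm\epsilon$ with probability $1-\delta$. The best bound we know of comes from Dirksen [2016, Section 7]. Combined with a standard covering estimate (Lemma 6 below), it gives
$$d=O\big(\epsilon^{-2}(n+\ln G+\ln(1/\delta))\big),\qquad G=G(M,\tau).\tag{1}$$
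The bounds of Eftekhari and Wakin [2015] and Iwen et al. [2021] for Euclidean distances also carry the factor $\epsilon^{-2}$.

This factor is unavoidable if the whole map is fixed in advance, since a single vector already needs order $\min\{D,\epsilon^{-2}\ln(1/\delta)\}$ dimensions [Kane et al., 2011]. But the map has two parts. The subspace determines what is discarded, and that cannot be undone. The normalization can be revised at any later time. We ask how small the random subspace can be when only the normalization is allowed to depend on $M$. The normalization must be the same at every point: with a position-dependent metric on the target, any immersion would do.

We give two answers.

- With a $d\times d$ matrix in place of $\sqrt{D/d}$, a fixed manifold needs only $O(\epsilon^{-2n/(n+2)})$ random dimensions. This is $\epsilon^{-2/3}$ for curves and $\epsilon^{-1}$ for surfaces. In addition, $\ln(1/\delta)$ is no longer multiplied by $\epsilon^{-2}$. The result is still a linear map into Euclidean space.
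- With a general norm on the target, the factor $\epsilon^{-2}$ in Verma's bound becomes $\epsilon^{-1}$, up to an absolute constant, for all $n$ and $G$.

We also prove lower bounds for every linear sketch drawn independently of $M$. They match when the success probability is constant, $\epsilon$ is small, $G\ge C^n$, the bound is below $D$ and, for general norms, $n\ge3$. Our absolute constants are large, so the gain is in the order of growth.

Data-dependent linear embeddings have been studied by Hegde et al. [2015] and Błasiok and Tsourakakis [2016]. The closest result to our key lemma (Lemma 9) is due to Jain [2026], who preserves the lengths of $N$ vectors in dimension $d$ with error $O(\sqrt{\ln(2+N/d^2)/d})$. These methods choose the kernel of the map from the data. In Lemma 9 the kernel is uniformly random, and the corresponding error is $O(\sqrt{\ln(2+N/d)/d})$ when this quantity is small. Correcting a projection afterwards appears in Li et al. [2006], who use known norms, and in the ellipsoid fitting problem of Saunderson et al. [2012].

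Our proofs borrow several ideas. The weighted count of constraints comes from Lovett and Meka [2015], and the hierarchy of parallel transported covers is Verma's. The bound for general norms applies the theorem of Gordon [1988] to an atomic norm, as in Chandrasekaran et al. [2012]. Its rate $\epsilon^{-1}$ has the same Pythagorean origin as in sketched least squares [Sarlós, 2006].

## 2 Calibrated random projections for preserving paths on a manifold

### 2.1 Notation and Preliminaries

Manifolds are smooth, compact and without boundary. We write $T_p$ for the tangent space at $p$, $D_G$ for geodesic distance, and $B_p$ for the second fundamental form. The number $G(M,\alpha)$ is the least size of a subset of $M$ that comes within geodesic distance $\alpha$ of every point.

Let $\mathcal M(n,D,G)$ be the class of $n$-dimensional submanifolds $M\subset\mathbb R^D$ such that, for some $\tau>0$,
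$$\|B_p(u,u)\|\le1/\tau\ \text{ for all }p\text{ and all unit }u\in T_p,\qquad\text{and}\qquad G(M,\tau)\le G.$$
The curvature hypothesis is the same as Verma's.

Paths are piecewise $C^1$, and $L(\gamma)=\int\|\gamma'\|$. For a norm $\|\cdot\|_*$ we put $L_*(\gamma)=\int\|\gamma'\|_*$. Let $U\subset\mathbb R^D$ be the set of all unit tangent vectors of $M$. A linear map preserves all path lengths within $1\pm\epsilon$ exactly when it so preserves the length of every $u\in U$. One direction follows by integration, and the other by taking short paths.

A random orthoprojector is a uniformly random $d\times D$ matrix with orthonormal rows. Matrices carry the Frobenius inner product. We write $\ln_+=\max\{\ln,0\}$, and $c,C$ for positive absolute constants that may change between occurrences. Finally,
$$d_*=\min\Big\{\frac{n+\ln_+(\epsilon^2G)}{\epsilon^2},\ \Big(\frac n{\epsilon^2}\Big)^{\frac n{n+2}}G^{\frac2{n+2}}\Big\}.$$

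### 2.2 Main Results

**Theorem 1** *Let $M\in\mathcal M(n,D,G)$ and $0<\epsilon,\delta<1$. Let $\phi$ be a random orthoprojector of rank $d\le D$. If*
$$d\ge C\big(d_*+\ln(2/\delta)\big),$$
*then with probability at least $1-\delta$ there is an invertible $d\times d$ matrix $S$, depending on $\phi$ and $M$, such that every path $\gamma$ in $M$ satisfies*
$$(1-\epsilon)L(\gamma)\le L(S\phi\gamma)\le(1+\epsilon)L(\gamma).$$

Up to the constant, this dimension never exceeds (1).

**Theorem 2** *Let $M,\epsilon,\delta,\phi$ be as in Theorem 1. If*
$$d\ge C\Big(\frac{\ln G+n\ln(2/\epsilon)}{\epsilon}+\ln\frac2\delta\Big),$$
*then with probability at least $1-\delta$ there is a norm $\|\cdot\|_*$ on $\mathbb R^d$, depending on $\phi$ and $M$, such that every path $\gamma$ in $M$ satisfies*
$$(1-\epsilon)L(\gamma)\le L_*(\phi\gamma)\le L(\gamma).$$

**Theorem 3** *Let $D>n$, $G\ge C^n$ and $0<\epsilon\le c$. Let $\Pi$ be a random $d\times D$ matrix with any distribution.*

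i) *Suppose that for each $M\in\mathcal M(n,D,G)$, with probability at least $1/2$, there is a matrix $S$ such that $S\Pi$ preserves all path lengths on $M$ within $1\pm\epsilon$. Then $d\ge c\min\{D,d_*\}$.*

ii) *Let $n\ge3$. Suppose that for each $M\in\mathcal M(n,D,G)$, with probability at least $1/2$, there is a norm on $\mathbb R^d$ in which $\Pi$ preserves all path lengths on $M$ within $1\pm\epsilon$. Then $d\ge c\min\{D,\ \epsilon^{-1}(\ln G+n\ln(2/\epsilon))\}$.*

## 3 Proof

We scale $M$ so that $\tau=1$. Let $\Gamma$ be a $d\times D$ matrix with independent standard Gaussian entries. Then $\phi=(\Gamma\Gamma^T)^{-1/2}\Gamma$ is a random orthoprojector with the same kernel, so we may work with $\Gamma$. We first collect some standard tools. Below, $g$ is a standard Gaussian vector and $w(T)=\mathbf E\sup_{x\in T}\langle g,x\rangle$.

**Lemma 4 (Gaussian estimates – see Gordon [1988] and Vershynin [2018])** *Let $T$ be a subset of the unit ball of $\mathbb R^D$.*

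i) *If $f$ is 1-Lipschitz and $t\ge0$, then $\mathbf P[f(g)\ge\mathbf Ef(g)+t]\le e^{-t^2/2}$.*

ii) *Suppose $w(T)\le\sqrt d/4$. With probability at least $1-2e^{-d/50}$, we have $\|\Gamma x\|\le2\sqrt d$ for all $x\in T$, and $\|\Gamma x\|\ge\sqrt d/4$ for all unit $x\in T$.*

iii) *If $0\in T$ and $T$ has an $\alpha$-cover of size $N(\alpha)$ for each $\alpha\le1$, then $w(T)\le C\int_0^1\sqrt{\ln N(\alpha)}\,d\alpha$.*

Part (iii) is Dudley's inequality. Part (ii) follows from (i) and Gordon's bounds $\mathbf E\sup\|\Gamma x\|\le\sqrt d+w(T)$ and $\mathbf E\inf\|\Gamma x\|\ge d/\sqrt{d+1}-w(T)$, where the infimum is over the unit vectors of $T$.

**Lemma 5 (covers of a sphere – Lemmas 5.2 and 5.4 of Vershynin [2010])** *The unit sphere of $\mathbb R^n$ has an $\alpha$-cover of size at most $(1+2/\alpha)^n$. The largest absolute value of a quadratic form on the sphere is at most twice its largest absolute value on a $1/4$-cover.*

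**Lemma 6 (transport and covering)** *Let $M\in\mathcal M(n,D,G)$ with $\tau=1$.*

i) *Parallel transport $R:T_q\to T_p$ along a shortest geodesic is an isometry, and $\|Rv-v\|\le D_G(p,q)$ for unit $v$.*

ii) *For $0<\alpha\le1$, we have $G(M,\alpha)\le G\,(25/\alpha)^n$.*

**Proof:** Polarization gives $\|B_p(u,v)\|\le1$ for unit $u,v$. A parallel field along $\gamma$ satisfies $v'=B(\gamma',v)$, which proves (i).

By the Gauss equation, sectional curvatures are at least $-2$. A maximal set of points with mutual distances greater than $\alpha$ is an $\alpha$-cover. Consider those of its points that lie in one geodesic ball of radius 1. The open balls of radius $\alpha/2$ around them are disjoint, and all lie within distance $5/2$ of any one of the points. Apply the Bishop–Gromov inequality at the point whose small ball has least volume. It bounds the number of points by
$$\Big(\frac5\alpha\Big)^n\Big(\frac{\sinh(5/\sqrt2)}{5/\sqrt2}\Big)^{n-1}\le\Big(\frac{25}\alpha\Big)^n.\qquad∎$$

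### 3.1 Calibrating a Gaussian matrix

In this subsection, $t_1,\dots,t_J\ge0$ and $s>0$ satisfy
$$\sum_je^{-t_j}\le s.\tag{2}$$
The next lemma, with another constant, also follows from Šidák's inequality and isoperimetry, as in Rothvoss [2017]. We give a direct proof using the divergence of a projection, a device from Meyer and Woodroofe [2000].

**Lemma 7 (distance to an intersection of slabs)** *Let $w_1,\dots,w_J$ be vectors in a Euclidean space, and let $K=\{x:|\langle x,w_j\rangle|\le\sqrt{2t_j}\|w_j\|\text{ for all }j\}$. Then $\mathbf E\,\mathrm{dist}(g,K)^2\le2s$. Moreover, for all $y\in\mathbb R^J$,*
$$\Big\langle g,\sum_jy_jw_j\Big\rangle\le\sum_j|y_j|\sqrt{2t_j}\|w_j\|+\mathrm{dist}(g,K)\,\Big\|\sum_jy_jw_j\Big\|.\tag{3}$$

**Proof:** Discard any zero $w_j$. Let $\pi$ be the nearest point map onto $K$, and put $Q(g)=g-\pi(g)$. Both maps are odd and 1-Lipschitz. Writing $g=\pi(g)+Q(g)$ gives (3).

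The function $\langle\pi(g),w_j\rangle/\|w_j\|$ is 1-Lipschitz with mean zero. So constraint $j$ is tight at $\pi(g)$ with probability at most $2e^{-t_j}$, and the expected number of tight constraints is at most $2s$.

The point $x=\pi(g)$ is characterized in $K$ by the inequalities $\langle g-x,z-x\rangle\le0$ for $z\in K$. Let $e$ be orthogonal to every tight $w_j$. Then $x+\lambda e\in K$ for small $|\lambda|$, which forces $\langle g-x,e\rangle=0$. The same characterization now gives $\pi(g+\lambda e)=x+\lambda e$, so $Q$ is locally constant in direction $e$. Hence, wherever $Q$ is differentiable, $\mathrm{div}\,Q$ is at most the number of tight constraints.

Taking $z=0$ gives $\|Q(g)\|^2\le\langle g,Q(g)\rangle$. By Gaussian integration by parts, $\mathbf E\langle g,Q(g)\rangle=\mathbf E\,\mathrm{div}\,Q\le2s$. ∎

For matrices $F_1,\dots,F_J$ of a common size and $y\in\mathbb R^J$, write
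$$F_y=\sum_jy_jF_j,\qquad h(y)=\sum_j|y_j|\sqrt{t_j/s}\,\|F_j\|_F.$$

**Lemma 8 (projection of linear combinations of matrices)** *Let the $F_j$ have $D$ rows, and suppose $s\le d/128$. With probability at least $1-200e^{-d/50}$, every $y$ satisfies*
$$\tfrac1{10}\|F_y\|_F-h(y)\ \le\ \frac{\|\Gamma F_y\|_F}{\sqrt d}\ \le\ 5\big(\|F_y\|_F+h(y)\big).$$

**Proof:** First let the $F_j$ be column vectors, and put $T=\{F_y:\|F_y\|\le1,\ h(y)\le1\}$. Lemma 7 gives $w(T)\le2\sqrt{2s}\le\sqrt d/4$. By Lemma 4(ii) and homogeneity, with probability at least $1-2e^{-d/50}$, all $y$ satisfy
$$\tfrac14\big(\|F_y\|-h(y)\big)\le\frac{\|\Gamma F_y\|}{\sqrt d}\le2\big(\|F_y\|+h(y)\big).\tag{4}$$
The lower bound is trivial when $h(y)>\|F_y\|$.

In general, let $\xi$ be an independent standard Gaussian vector and apply (4) to the vectors $F_j\xi$. The corresponding function $h_\xi$ satisfies $\mathbf E_\xi h_\xi(y)\le h(y)$. Let $\Omega$ be the set of $\xi$ for which (4) holds for all $y$. By Fubini's theorem and Markov's inequality, $\Omega$ has measure at least $0.99$, except for a set of $\Gamma$ of probability $200e^{-d/50}$.

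For any matrix $A$ we have $\mathbf E\|A\xi\|^2=\|A\|_F^2$ and $\mathbf E\|A\xi\|^4\le3\|A\|_F^4$. Hölder's inequality gives $\mathbf E\|A\xi\|\ge\|A\|_F/\sqrt3$, and Cauchy–Schwarz gives $\mathbf E[\|A\xi\|1_{\Omega^c}]\le0.1\|A\|_F$. Therefore
$$0.4\|A\|_F\le\mathbf E\big[\|A\xi\|1_\Omega\big]\le\|A\|_F.$$
Integrate (4) over $\Omega$ and use this with $A=F_y$ and $A=\Gamma F_y$. ∎

We can now prove the key lemma. A constraint with $t_j=0$ is met exactly.

**Lemma 9 (calibration)** *Put $c_0=10^{-9}$ and $s=c_0d$. Let $(F_j)$ be a finite or countable family of symmetric $D\times D$ matrices, with weights $t_j\ge0$ satisfying (2). With probability at least $1-802e^{-s}$, there is a symmetric $d\times d$ matrix $X$ with $\|X\|_F\le1/2$ such that $A=\Gamma^T(I-X)\Gamma/d$ satisfies*
$$|\langle A-I,F_j\rangle|\le\Big(\sqrt{t_j/s}+t_j/s\Big)\|F_j\|_F\qquad\text{for all }j.$$

**Proof:** The countable case follows from the finite case, because the events decrease as constraints are added and $X$ ranges over a compact set. We may assume $s\ge1$, since otherwise the claim is vacuous. Put
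$$\Delta=\Gamma^T\Gamma/d-I,\qquad H(y)=\sum_j|y_j|\Big(\sqrt{t_j/s}+t_j/s\Big)\|F_j\|_F\ \ge h(y).$$
We will show that any combination $F_y$ on which the error $\Delta$ is large remains visible after projection. Duality then produces the correction $X$.

Suppose that a matrix $\Gamma'$ with $d'$ rows satisfies the conclusion of Lemma 8. Applying the upper bound to each $F_j$ separately gives
$$\sum_j|y_j|\sqrt{t_j/s}\,\|\Gamma'F_j\|_F\le5\sqrt{d'}\,H(y).\tag{5}$$

**Projecting on both sides:** Let $\Gamma_1,\Gamma_2$ be disjoint blocks of $d'=\lfloor d/2\rfloor\ge d/3$ rows of $\Gamma$. Apply Lemma 8 to $\Gamma_2$ and the family $F_j$. Then condition on $\Gamma_2$, and apply it to $\Gamma_1$ and the family $F_j\Gamma_2^T$. By (5) and the symmetry of $F_j$,
$$\|\Gamma F_y\Gamma^T\|_F\ge\|\Gamma_1F_y\Gamma_2^T\|_F\ge\sqrt{d'}\Big(\tfrac1{10}\|\Gamma_2F_y\|_F-5\sqrt{d'}H(y)\Big)\ge d'\Big(\tfrac1{100}\|F_y\|_F-5.1H(y)\Big).$$
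So, except with probability $400e^{-d/150}$, all $y$ satisfy
$$\|F_y\|_F\le300\,\|\Gamma F_y\Gamma^T/d\|_F+510H(y).\tag{6}$$

**The error before correction:** Let $\tilde\Gamma$ be an independent copy of $\Gamma$, with error matrix $\tilde\Delta$. The matrices $\Gamma_\pm=(\Gamma\pm\tilde\Gamma)/\sqrt2$ are independent and standard Gaussian. Since $F_y$ is symmetric,
$$\langle\Delta-\tilde\Delta,F_y\rangle=\tfrac2d\langle\Gamma_-,\Gamma_+F_y\rangle.$$
Condition on $\Gamma_+$ satisfying Lemma 8, and apply Lemma 7 with $g=\Gamma_-$ and $w_j=\Gamma_+F_j$. By Lemma 4(i), the distance in (3) is at most $2\sqrt{2s}$ except with probability $e^{-s}$. Then (3), (5) and Lemma 8 give
$$\langle\Gamma_-,\Gamma_+F_y\rangle\le5\sqrt{2sd}\,H(y)+10\sqrt{2sd}\,\big(\|F_y\|_F+H(y)\big).$$
So, except with probability $200e^{-d/50}+e^{-s}$, all $y$ satisfy
$$\langle\Delta-\tilde\Delta,F_y\rangle\le43\sqrt{c_0}\,\big(\|F_y\|_F+H(y)\big).\tag{7}$$

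We claim that, except with at most twice this probability, all $y$ satisfy
$$\langle\Delta,F_y\rangle\le45\sqrt{c_0}\,\big(\|F_y\|_F+H(y)\big).\tag{8}$$
Indeed, fix $\Gamma$ and a vector $y$ violating (8). The variable $\langle\tilde\Delta,F_y\rangle$ has mean zero and variance $2\|F_y\|_F^2/d$. By Chebyshev's inequality, with probability at least $1/2$ it is at most $2\|F_y\|_F/\sqrt d\le2\sqrt{c_0}\|F_y\|_F$. In that case (7) fails, which proves the claim.

**Finding the correction:** Both (6) and (8) hold with probability at least $1-802e^{-s}$. Since $45\cdot300\sqrt{c_0}<1/2$ and $45\cdot511\sqrt{c_0}<1$, they imply
$$\langle\Delta,F_y\rangle\le\tfrac12\|\Gamma F_y\Gamma^T/d\|_F+H(y)\qquad\text{for all }y.$$
The right side is the support function of the compact convex set
$$\Big\{\big(\langle X,\Gamma F_j\Gamma^T/d\rangle+e_j\big)_{j\le J}\ :\ X=X^T,\ \|X\|_F\le\tfrac12,\ |e_j|\le\big(\sqrt{t_j/s}+t_j/s\big)\|F_j\|_F\Big\}.$$
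By the separation theorem, the vector $(\langle\Delta,F_j\rangle)_{j\le J}$ belongs to this set. For the corresponding $X$ we have $\langle A-I,F_j\rangle=e_j$. ∎

### 3.2 Proof of Theorem 1

Define
$$\ell=n+\ln_+(G/d),\qquad\mathcal E(d)=\sqrt{\ell/d}\ \min\{1,G/d\}^{1/n}.$$
We will show that the calibrated error is $O(\mathcal E(d))$.

**Relating $\mathcal E$ to $d_*$:** Treat $d$ as a positive real variable. Since $\sqrt{1+x}\le e^x$ for $x\ge0$, the function $\mathcal E$ is the minimum of the two decreasing functions
$$\mathcal E_1(d)=\sqrt{\ell/d},\qquad\mathcal E_2(d)=\sqrt{n/d}\,(G/d)^{1/n}.$$
At the second term in the definition of $d_*$, the function $\mathcal E_2$ equals $\epsilon$. The first term is $z/\epsilon^2$, where $z=n+\ln_+(\epsilon^2G)\ge1$. There $z/2\le z-\ln z\le\ell\le z$, so $\mathcal E_1$ lies in $[\epsilon/2,\epsilon]$. Hence $\mathcal E(d_*)\in[\epsilon/2,\epsilon]$. As $\sqrt d\,\mathcal E(d)$ is nonincreasing,
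$$\mathcal E(d)\le\epsilon\sqrt{d_*/d}\quad(d\ge d_*),\qquad\mathcal E(d)\ge\tfrac\epsilon2\sqrt{d_*/d}\quad(d\le d_*).\tag{9}$$

Under the hypothesis of the theorem we may thus assume $\mathcal E(d)\le1/2$. This implies $\ell\le d$. That is immediate if $G\ge d$. If $G<d$, then $\ell=n$, and $n>d$ would give $\mathcal E(d)\ge n^{-1/n}>1/2$.

**A hierarchy of constraints:** Put $s=c_0d$ and
$$\eta=\min\{1,\ 225(2G/s)^{1/n}\}\le C\min\{1,G/d\}^{1/n}.$$
For $k\ge0$, let $N_k$ be a smallest geodesic $\eta2^{-k}$-cover of $M$. At each point $q$ of these covers, fix a $1/4$-cover $V_q$ of the unit sphere of $T_q$, of size at most $9^n$.

Let $\mathcal F_0$ consist of the matrices $vv^T$ with $q\in N_0$ and $v\in V_q$. For $k\ge1$, give each $p\in N_k$ a parent $q\in N_{k-1}$ within distance $\eta2^{1-k}$, and let $R:T_q\to T_p$ be the transport of Lemma 6. Let $\mathcal F_k$ consist of the matrices
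$$\frac{2^k}{4\eta}\big((Rv)(Rv)^T-vv^T\big),\qquad p\in N_k,\ v\in V_q.$$
By Lemma 6, all these matrices have Frobenius norm at most 1, and $|\mathcal F_k|\le G(225\cdot2^k/\eta)^n$.

Give each member of $\mathcal F_k$ the weight
$$t_k=\ln_+\Big(2^{k+1}G\,(225\cdot2^k/\eta)^n/s\Big).$$
Then $\sum_k|\mathcal F_k|e^{-t_k}\le s$. If $\eta<1$, then $t_k=k(n+1)\ln2$, and in particular $t_0=0$. In every case $t_k\le30(k+1)\ell$.

Apply Lemma 9. Since $d\ge C\ln(2/\delta)$, it succeeds with probability at least $1-\delta$. Put $e_k=\max_{F\in\mathcal F_k}|\langle A-I,F\rangle|$. Using $\ell\le d$, we obtain
$$e_k\le C(k+1)\sqrt{\ell/d},\qquad\text{and}\qquad e_0=0\ \text{ if }\eta<1.$$

**Passing to all tangent vectors:** Let $\mu(p)$ be the maximum of $|u^T(A-I)u|$ over unit $u\in T_p$. By Lemma 5, $\mu\le2e_0$ on $N_0$. Now let $p\in N_k$ have parent $q$. The quadratic form
$$v\mapsto(Rv)^T(A-I)Rv-v^T(A-I)v$$
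on $T_q$ is bounded in absolute value by $4\eta2^{-k}e_k$ on $V_q$. By Lemma 5 it is bounded by twice that on the unit sphere. As $R$ is an isometry onto $T_p$, we get $\mu(p)\le\mu(q)+8\eta2^{-k}e_k$.

The function $\mu$ is continuous and $\bigcup_kN_k$ is dense. Therefore
$$\sup_{u\in U}|u^TAu-1|\le2e_0+8\eta\sum_{k\ge1}2^{-k}e_k\le C\eta\sqrt{\ell/d}\le C\mathcal E(d).$$
By (9), this is at most $\epsilon$ when $d$ is a large enough multiple of $d_*$.

Finally, set $S=(I-X)^{1/2}(\Gamma\Gamma^T/d)^{1/2}$. This matrix is invertible almost surely, and $\|S\phi u\|^2=u^TAu$. Hence $\|S\phi u\|\in[1-\epsilon,1+\epsilon]$ for all $u\in U$. ∎

### 3.3 Proof of Theorem 2

Let $\|\cdot\|_*$ be the norm whose unit ball is $\mathrm{conv}(\phi U)$. If this symmetric set does not span $\mathbb R^d$, extend the norm from its span arbitrarily. Clearly $\|\phi u\|_*\le1$ for $u\in U$. We will show that $\phi$ annihilates no vector of the form
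$$z=x-(1+\epsilon)u,\qquad x\in\mathrm{conv}(U),\ u\in U.\tag{10}$$
This gives $\|\phi u\|_*>1/(1+\epsilon)\ge1-\epsilon$, and so proves the theorem.

**Chords of $U$:** By Lemmas 5 and 6, for $\alpha\le1$ the set $U$ has an $\alpha$-cover of size at most $G(50/\alpha)^n(5/\alpha)^n$. The map $x\mapsto x/(\|x\|+\sqrt\epsilon)$ is $\epsilon^{-1/2}$-Lipschitz. Hence
$$T_0=\Big\{\frac{u'-u}{\|u'-u\|+\sqrt\epsilon}:u,u'\in U\Big\}$$
has an $\alpha$-cover of size at most $G^2(1000/(\alpha^2\epsilon))^{2n}$. Lemma 4(iii) gives
$$w(T_0)\le C\sqrt{\ln G+n\ln(2/\epsilon)}.$$

**The directions to be avoided:** Put $Z=\sup_{x\in T_0}\langle g,x\rangle\ge0$. In (10), write $x=\sum_i\lambda_iu_i$ as a convex combination of points of $U$, and put $r_i=\|u_i-u\|$. Then
$$\|z\|\ge-\langle z,u\rangle=\epsilon+\tfrac12\sum_i\lambda_ir_i^2>0.$$
The chord from $u$ to $-u$ shows that $-\langle g,u\rangle\le3Z/2$. Using $r_i\le(r_i^2+\epsilon)/(2\sqrt\epsilon)$, we get
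$$\langle g,z\rangle\le Z\Big(\sum_i\lambda_ir_i+\sqrt\epsilon+\tfrac32\epsilon\Big)\le\frac Z{\sqrt\epsilon}\Big(\tfrac12\sum_i\lambda_ir_i^2+3\epsilon\Big)\le\frac{3Z}{\sqrt\epsilon}\|z\|.$$
So the set $T$ of all directions $z/\|z\|$ has $w(T)\le3w(T_0)/\sqrt\epsilon\le\sqrt d/4$. By Lemma 4(ii), it misses $\ker\Gamma=\ker\phi$ with probability at least $1-2e^{-d/50}\ge1-\delta$. ∎

### 3.4 Proof of Theorem 3

Both lower bounds use a flattened sphere that carries many small bumps.

**Lemma 10 (a manifold with prescribed tangent vectors)** *There are absolute constants $c_1\le1$ and $C_1\ge18$ with the following property. Let $G\ge C_1^n$, let $\mathcal B$ be a nonempty finite set of unit vectors in $\mathbb R^m$, and let*
$$0<r\le c_1\min\{1,(G/|\mathcal B|)^{1/n}\}.$$
*Then there are $M_0\in\mathcal M(n,n+1+m,G)$ and a unit vector $v\in\mathbb R^{n+1}$ such that $v$ and all $v+rb$, $b\in\mathcal B$, are tangent to $M_0\subset\mathbb R^{n+1}\oplus\mathbb R^m$.*

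**Proof:** Put $\Lambda=G^{1/n}/C_1\ge1$ and $\sigma=|\mathcal B|^{-1/n}/8$. By volume, a maximal set with mutual distances greater than $2\sigma$ in the ball of radius $1/4$ in $\mathbb R^n$ has at least $|\mathcal B|$ points. Choose distinct points $x_b$ from it.

Fix a smooth function $\beta$ that equals 1 near 0 and vanishes on $[1,\infty)$. Let $\chi(x)=x_1\beta(\|x\|^2)$. Its first and second derivatives have operator norms at most an absolute constant $C_2\ge1$. Define
$$f(x)=\sum_{b\in\mathcal B}r\sigma\,\chi\big((x-x_b)/\sigma\big)\,b.$$
The summands have disjoint supports inside $\{\|x\|<1/2\}$, and $\partial_1f(x_b)=rb$. With $c_1=1/(8C_1C_2)$, we have $\|Df\|\le C_2r\le1$ and $\|D^2f\|\le C_2r/\sigma\le\Lambda$.

Fix a smooth odd function $\theta$ with $0\le\theta'\le1$, such that $\theta(z)=z$ for $|z|\le1/4$ and $\theta$ is constant for $z\ge1/2$. On the unit sphere $\mathbb S^n\subset\mathbb R^n\times\mathbb R$, define
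$$\iota(x,z)=\big(x,\ \theta(z),\ 1_{z>0}f(x)\big),\qquad M_0=\iota(\mathbb S^n).$$
The map $\iota$ is smooth and injective. Along a unit speed great circle its speed is at most 2. The speed is at least 1 where $|z|\le1/4$. Elsewhere it is at least $\|\dot x\|\ge|z|\ge1/4$, because $\langle x,\dot x\rangle+z\dot z=0$. The acceleration is at most $C_3\Lambda$, where $C_3=4+\sup|\theta''|$. So $\iota$ is an embedding, and the second fundamental form of $M_0$ is bounded by $1/\tau:=16C_3\Lambda$.

Lemma 5 gives $G(\mathbb S^n,1)\le(1+\pi)^{n+1}\le18^n$. By Lemma 6 applied to the sphere,
$$G(M_0,\tau)\le G(\mathbb S^n,\tau/2)\le(900/\tau)^n.$$
This equals $G$ for the choice $C_1=14400C_3$.

Let $v$ be the first coordinate vector. It is tangent at the image of the south pole. At the image of the point of the upper hemisphere above $x_b$, the vector $v+rb$ is tangent. ∎

We turn to the theorem. The class contains $\mathbb S^n$, and $\Pi$ must be injective on a tangent space, so $d\ge n$. We may assume $d\le D/8$. Put $m=6d$, so that $n+1+m\le D$.

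**Choosing the bumps:** Let $1\le k\le m$ be an integer, to be fixed below. Split the coordinates of $\mathbb R^m$ into $\lceil m/k\rceil\le2m/k$ blocks of size at most $k$. Let $\mathcal B$ consist of a $1/2$-cover of the unit sphere of each block, together with the negatives of these vectors. Then $|\mathcal B|\le12d\,5^k$.

Every unit vector has norm at least $\sqrt{k/(2m)}$ on some block. It therefore has inner product at least
$$\kappa:=\tfrac12\sqrt{k/(2m)}=\sqrt{k/(48d)}$$
with some $b\in\mathcal B$. So $\mathrm{conv}(\mathcal B)$ contains the ball of radius $\kappa$. Take $M_0$ and $v$ from Lemma 10, for any $r$ with
$$0<r\le c_1\min\big\{1,\ \big(G/(12d\,5^k)\big)^{1/n}\big\}.\tag{11}$$

**A vector in the kernel:** Let $O$ be a uniformly random orthogonal matrix, independent of $\Pi$. Each rotation of $M_0$ belongs to the class. Hence, with probability at least $1/2$, the map $\Pi O$ admits the required matrix or norm for $M_0$.

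Given $\Pi$, the kernel of $\Pi O$ contains a uniformly random subspace of codimension $d$, which has the law of $\ker\Gamma$. Let $\Gamma_m$ be the restriction of $\Gamma$ to $\mathbb R^m$. It is independent of $\Gamma v$. The vector $w=\Gamma_m^T(\Gamma_m\Gamma_m^T)^{-1}\Gamma v\in\mathbb R^m$ satisfies $\Gamma w=\Gamma v$. The formula for the mean of an inverse Wishart matrix gives
$$\mathbf E\|w\|^2=\frac d{m-d-1}\le\frac14.$$
So $\|w\|\le1$ with probability at least $3/4$.

The two events intersect. We can therefore fix a realization $\Psi$ of $\Pi O$ that admits the matrix or norm, together with convex weights $\lambda_b$ such that
$$\sum_b\lambda_b\Psi b=\kappa\,\Psi v.\tag{12}$$

**Euclidean target:** Both $v+rb$ and $v-rb$ are tangent, so
$$4r\langle S\Psi v,S\Psi b\rangle=\|S\Psi(v+rb)\|^2-\|S\Psi(v-rb)\|^2\le4\epsilon(1+r^2)\le8\epsilon.$$
Average with the weights in (12) and use $\|S\Psi v\|\ge1/2$. This gives $\epsilon\ge r\kappa/8$.

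Choose
$$k=\min\big\{6d,\ n+\lfloor\ln_+(G/d)/\ln5\rfloor\big\},\qquad r=\frac{c_1}{60}\min\{1,G/d\}^{1/n}.$$
Then $5^k\le5^n\max\{1,G/d\}$, so (11) holds. Also $k\ge\min\{6d,\ell/3\}$. If $\ell>d$, then $G>d$ because $d\ge n$. In either case we obtain $\epsilon\ge c\min\{1,\mathcal E(d)\}$. For small $\epsilon$ this means $\mathcal E(d)\le C\epsilon$, and (9) gives $d\ge cd_*$. This proves (i).

**Normed target:** Put $Y=\ln G+n\ln(1/\epsilon)$, and suppose that $d\le10^{-5}Y/\epsilon$. Assume $\epsilon\le\min\{c_1^{12},1/512\}$. Choose $r=\sqrt\epsilon$ and $k=\lceil3072\,\epsilon d\rceil\le m$, so that $\kappa\ge8\sqrt\epsilon$. We have
$$12d\,5^k\le60d\,e^{4945\epsilon d}\le\epsilon^{-1}e^{5005\epsilon d}\le\epsilon^{-1}e^{Y/12}.$$
Since $n\ge3$, we also have
$$G(c_1/r)^n\ge G\epsilon^{-5n/12}\ge\epsilon^{-1}e^{Y/12}.$$
So (11) holds.

By (12), $(1+r\kappa)\Psi v=\sum_b\lambda_b\Psi(v+rb)$. Taking norms gives
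$$(1+8\epsilon)(1-\epsilon)\le(1+\epsilon)\sqrt{1+\epsilon},$$
which is false for $0<\epsilon\le1/2$. Hence $d>10^{-5}Y/\epsilon$. As $\ln(2/\epsilon)\le2\ln(1/\epsilon)$, this proves (ii). ∎
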